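# Separating Random $k$-Tuples by the Nearest Point of Their Convex Hull

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much geometry is needed to show that one linear functional can isolate $k$ random points from a large random sample in a high-dimensional ball? An estimate of the probability of this event is the main theorem behind the knowledge transfer method of Tyukin, Gorban, Sofeikov and Romanenko. We give a short, self-contained proof of it for all admissible parameters. The separating direction is the point of the convex hull of the $k$-tuple nearest to the origin, and one application of the Cauchy–Schwarz inequality bounds its norm. No orthogonalization or perturbation argument is needed, and the resulting estimate is stronger than the original.

## 1. Introduction

Stochastic separation theorems say that, in high dimension, a random point can usually be cut off from an exponentially large random sample by a hyperplane [2]. Tyukin, Gorban, Sofeikov and Romanenko extended this to $k$ points at once [1, Theorem 1], and used the extension to correct several errors of an Artificial Intelligence (AI) system with a single functional.

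Their proof moves the $k$ points to a sphere and invokes a near-orthogonality estimate from [3]. It then approximates the points by an orthogonal family, rescales that family to a regular simplex, and shifts a hyperplane through the simplex to absorb the approximation error. The closest later result known to us is [4, Theorem 2], where the mean of the $k$ points serves as the separating direction. That result has a different threshold, which can be smaller than the one in [1] (Remark 2).

In this note we bound the distance from the origin to the convex hull of the $k$ points, and the hyperplane then comes for free. Since convex weights are nonnegative, only lower bounds on the pairwise cosines are needed. One inequality replaces the orthogonal family, the simplex and the error estimate.

The ingredients are classical. The three-factor form of the estimate comes from [1], and the point-by-point union bound from [3]. Lemma 1 is the usual enclosure of a cap in a smaller ball [2, 5], and we include its proof. The link between margins and nearest points of convex hulls is standard (see [6]), and inequality (5) is the computation familiar from proofs of Jung's theorem [7]. Our contribution is the observation that together they prove the theorem of [1] with a better constant.

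Section 2 contains the theorem and its proof. Section 3 interprets the functional as an error corrector, Section 4 compares the estimates numerically, and Section 5 concludes.

## 2. Mathematical background

Let
$$
\mathcal M=\{x_1,\dots,x_M\},\qquad \mathcal Y=\{y_1,\dots,y_k\}
$$
be random samples in $\mathbb R^n$. A functional $l(x)=\langle v,x\rangle-c$ *separates* them if $l\ge0$ on $\mathcal Y$ and $l<0$ on $\mathcal M$. Write $\mathcal P_1(\mathcal M,\mathcal Y)$ for the probability that such a functional exists, and $B_n(1)$ for the unit ball centred at the origin. Put
$$
F(\varepsilon,\delta,t)=\big(1-(1-\varepsilon)^n\big)^k\ \prod_{m=1}^{k-1}\Big(1-m(1-\delta^2)^{n/2}\Big)\cdot\Big(1-\frac{(1-t^2)^{n/2}}{2}\Big)^{M}.
$$

**Theorem 1.** *Let the $M+k$ points of $\mathcal M$ and $\mathcal Y$ be independent and equidistributed in $B_n(1)$. Let $\varepsilon,\delta\in(0,1)$ satisfy $(k-1)\delta^2\le1$, $\ (k-1)(1-\delta^2)^{n/2}\le1$ and*
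$$
r_0:=\frac{(1-\varepsilon)\sqrt{1-(k-1)\delta^2}}{\sqrt k}-\sqrt{k-1}\,\delta\ \ge\ 0. \tag{1}
$$
*Then*
$$
\mathcal P_1(\mathcal M,\mathcal Y)\ \ge\ F(\varepsilon,\delta,r)\ \ge\ F(\varepsilon,\delta,r_0),
\qquad\text{where}\quad r=(1-\varepsilon)\sqrt{\frac{1-(k-1)\delta}{k}}. \tag{2}
$$

Maximizing $F(\varepsilon,\delta,r_0)$ over the admissible $\varepsilon,\delta$ gives exactly Theorem 1 of [1], where $1-r_0^2$ is denoted by $\Delta(\varepsilon,\delta,k)$. The proof uses one volume comparison.

**Lemma 1.** *Let $x$ be equidistributed in $B_n(1)$, let $v$ be a unit vector, and let $0\le t\le1$. Then*

*(a) $\ \mathbb P(\langle x,v\rangle\ge t)\le\frac12(1-t^2)^{n/2}$;*

*(b) $\ \mathbb P(\langle x,v\rangle\ge t\|x\|)\le(1-t^2)^{n/2}$, provided that $t^2\le\frac12$.*

*Proof of Lemma 1.* The ball $D$ with centre $tv$ and radius $\sqrt{1-t^2}$ has $(1-t^2)^{n/2}$ times the volume of $B_n(1)$. For $\|x\|\le1$,
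$$
\|x-tv\|^2\le\|x\|-2t\langle x,v\rangle+t^2 .
$$
In case (a) the right side is at most $1-t^2$, and $\langle x-tv,v\rangle\ge0$, so $x$ lies in a fixed half of $D$. In case (b) it is at most $(1-2t^2)\|x\|+t^2\le1-t^2$, so $x$ lies in $D$. $\square$

*Proof of Theorem 1.* Condition (1) forces $\sqrt{k(k-1)}\,\delta<1$. Hence $a:=(k-1)\delta<1$, and $\delta^2<\frac12$ if $k\ge2$. The second inequality in (2) follows from
$$
\sqrt k\,r_0\ \le\ 1-\varepsilon-a\ \le\ (1-\varepsilon)(1-a)\ \le\ (1-\varepsilon)\sqrt{1-a}\ =\ \sqrt k\,r . \tag{3}
$$

To prove the first, put $u_i=y_i/\|y_i\|$ and consider the event
$$
A=\big\{\|y_i\|\ge1-\varepsilon\ \text{ for all } i,\quad \langle u_i,u_j\rangle\ge-\delta\ \text{ for all } i\ne j\big\}.
$$
Given $u_1,\dots,u_m$, the probability that $\langle u_{m+1},u_j\rangle<-\delta$ for some $j\le m$ is at most $m(1-\delta^2)^{n/2}$, by Lemma 1(b) with $v=-u_j$. The lengths $\|y_i\|$ are independent of each other and of the directions, so
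$$
\mathbb P(A)\ \ge\ \big(1-(1-\varepsilon)^n\big)^k\prod_{m=1}^{k-1}\Big(1-m(1-\delta^2)^{n/2}\Big). \tag{4}
$$

Fix $\mathcal Y$ for which $A$ holds, and let $z$ be the point of its convex hull nearest to the origin. Then $z=\sum_i t_iu_i$ with $t_i\ge0$ and $T:=\sum_i t_i\ge1-\varepsilon$. Since $\sum_i t_i^2\ge T^2/k$ by the Cauchy–Schwarz inequality,
$$
\|z\|^2\ \ge\ \sum_i t_i^2-\delta\sum_{i\ne j}t_it_j\ =\ (1+\delta)\sum_i t_i^2-\delta T^2\ \ge\ \frac{1-(k-1)\delta}{k}\,T^2\ \ge\ r^2>0 . \tag{5}
$$
The function $s\mapsto\|z+s(y_i-z)\|^2$ on $[0,1]$ is smallest at $s=0$, which gives $\langle z,y_i\rangle\ge\|z\|^2$. Therefore
$$
l(x)=\Big\langle \frac{z}{\|z\|},x\Big\rangle-r \tag{6}
$$
is nonnegative on $\mathcal Y$. The sample $\mathcal M$ is independent of $\mathcal Y$, so by Lemma 1(a) the functional $l$ is negative on all of $\mathcal M$ with conditional probability at least $\big(1-\frac12(1-r^2)^{n/2}\big)^M$. Multiplying by (4) proves (2). $\square$

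**Remark 1.** For $k\le n$, the threshold $r$ is the largest that the event $A$ can guarantee. Indeed, the $k\times k$ matrix with diagonal entries $1$ and all other entries $-\delta$ is positive definite, because $(k-1)\delta<1$. It is thus the Gram matrix of unit vectors $u_1,\dots,u_k\in\mathbb R^n$. The points $y_i=(1-\varepsilon)u_i$ satisfy $A$, and their mean has norm exactly $r$. Hence $\min_i\langle v,y_i\rangle\le r$ for every unit vector $v$.

**Remark 2.** As its robustness parameter tends to zero, Theorem 2 of [4] gives the bound $F(\varepsilon,\delta,\theta)$ with
$$
\theta=\frac{(1-\varepsilon)^3-a}{\sqrt{k(1-\varepsilon)(1-\varepsilon+a)}},\qquad a=(k-1)\delta,
$$
provided that $\theta>0$. For fixed $k\ge2$, in the limit $\varepsilon\to0$,
$$
\sqrt k\,\theta=1-\tfrac32(k-1)\delta+O(\delta^2),\qquad \sqrt k\,r_0=1-\sqrt{k(k-1)}\,\delta+O(\delta^2).
$$
So $\theta<r_0$ when $\delta$ is small and $\varepsilon$ is sufficiently small. On the other hand, $\sqrt k\,\theta\le1-\varepsilon-a\le\sqrt k\,r$ by (3). The threshold $r$ is therefore at least as large as both earlier ones.

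The paper [1] has two further separation theorems, each with an additional hypothesis. Its Theorem 2 assumes bounds on the correlations within a subset of $\mathcal Y$. The proof there is already a direct application of the cap estimate, and we claim no simplification of it. Its Theorem 3 assumes a product distribution in a quotient space and is deduced from results of [2]. That deduction can be avoided by applying Hoeffding's inequality directly to an inner product, an idea used for single points in [8].

**Theorem 2.** *Let $k<n$ and $d=n-k+1$, and let $Q:\mathbb R^n\to\mathbb R^d$ represent the quotient map by $\operatorname{span}\{y_j-y_1\}$. Suppose that $Qx_1,\dots,Qx_M,Qy_1$ are i.i.d. from a product distribution in $[0,1]^d$ with coordinate variances $\sigma_j^2>\sigma_0^2>0$. Then*
$$
\mathcal P_1(\mathcal M,\mathcal Y)\ge1-Me^{-d\sigma_0^4/2}.
$$
*In particular, $\mathcal P_1(\mathcal M,\mathcal Y)>1-\vartheta$ whenever $M\le\frac\vartheta3e^{d\sigma_0^4/2}-1$, as stated in [1, Theorem 3].*

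*Proof of Theorem 2.* Put $q=Qy_1$. The functional $l(x)=\langle q,Qx-q\rangle$ vanishes on $\mathcal Y$. With $p=Qx_i$, the quantity $S=-l(x_i)=\sum_j q_j(q_j-p_j)$ is a sum of $d$ independent variables with values in $[-1,1]$ and means $\sigma_j^2$. For such sums, Hoeffding's inequality [9] states that $\mathbb P(S\le\mathbb ES-t)\le e^{-t^2/(2d)}$ for $t>0$. Taking $t=\mathbb ES>d\sigma_0^2$ gives $\mathbb P(l(x_i)\ge0)\le e^{-d\sigma_0^4/2}$. Now sum over $i$. $\square$

## 3. Application to AI knowledge transfer

In the setting of [1], the set $\mathcal Y$ holds the states of a student system that a teacher has marked as errors, and $\mathcal M$ holds the remaining states. The proof of Theorem 1 gives the following corrector.

1. Find weights $\lambda_i\ge0$ with $\sum_i\lambda_i=1$ that minimize $\|\sum_i\lambda_iy_i\|^2$, and put $z=\sum_i\lambda_iy_i$.
2. Report a state $x$ as an error if $\langle z,x\rangle\ge\|z\|^2$.

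Every element of $\mathcal Y$ is reported. On the event $A$, the reported half-space lies inside the half-space $l\ge0$ of (6). Under the hypotheses of Theorem 1, the probability that no element of $\mathcal M$ is reported is therefore at least $F(\varepsilon,\delta,r)$.

Step 1 is a convex quadratic programme rather than a closed formula, but it has only $k$ variables and does not involve $\mathcal M$. Step 2 costs one inner product.

## 4. Example

Take $n=2000$ and $M=10^5$, as in Figure 2 of [1], and let $k=10$. The values $\varepsilon=0.005$ and $\delta=0.093$ are admissible and give $r^2>0.0161$. By (2),
$$
\mathcal P_1(\mathcal M,\mathcal Y)\ \ge\ 1-10e^{-10}-45e^{-8.649}-5\cdot10^4e^{-16.1}\ >\ 0.98 .
$$

The original bound $F(\varepsilon,\delta,r_0)$ stays below $0.65$ for all admissible parameters:

- If $\delta\le0.068$, then $(1-\delta^2)^{1000}>0.0096$, and the product over $m$ is at most $e^{-45\cdot0.0096}<0.65$.
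- If $\delta\ge0.068$, then $r_0<0.106$ and $(1-r_0^2)^{1000}>1.2\cdot10^{-5}$, so the last factor is at most $e^{-0.6}<0.65$.

## 5. Conclusion

The $k$-tuple separation theorem of [1] follows from two elementary facts. A cap of the unit ball fits inside a smaller ball, and long vectors with no markedly obtuse angle between them have a convex hull that stays away from the origin. Taking the nearest point of that hull as the separating direction removes the auxiliary constructions of the original proof. It also raises the threshold from $r_0$ to $r$, the largest value that these length and angle conditions allow when $k\le n$.
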